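\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\GNAVAR}{\textsc{G-NAVAR}}

\begin{document}

\title{How Many Dimensions Does an Interaction Need?\\ A Sharp Threshold, Stable Recovery, and an Exact Pre-Fit Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can the interactions among many variables be learned when a few latent factors drive them all? Existing guarantees for nonparametric interaction models ask for full-dimensional inputs, and Kuskova, Zaytsev and Coppedge have argued that this is necessary. We show that much less is needed. Let $N$ inputs lie on a smooth $d$-dimensional support, and let each term of the model involve at most $k$ of them. If $d\ge k+1$, then for almost every support, the prediction error on the data controls the $L^2$ error on a full $N$-dimensional box around almost every data point. The bound is linear and assumes only that the terms are square-integrable. It extends to the compact subsets of any box whose $k$-dimensional faces the data fill. If $d\le k$ and $d<N$, the local statement fails for every support. Three latent dimensions therefore suffice for all pairwise interactions among any number of variables, with the same minimax rate as under independent inputs. For each individual analytic support we prove a dichotomy: locally, either there is an exact ambiguity or recovery is stable, and an eigenvalue criterion involving only the inputs tells which. Finally, for an analytic mechanism and almost every support, the observed interaction order equals the true order once both are capped at $d$.
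\end{abstract}

\section{Introduction}

To say that one variable modulates the effect of another is to say what happens when the two are varied separately. Observed time series seldom vary separately. Weather stations, stock indices and development indicators move with a few common factors, so the data lie on or near a thin subset of the input space. A reported interaction then describes input combinations that never occur.

Kuskova, Zaytsev and Coppedge~\cite{kzc1} asked when such a report can be trusted, and proposed that the geometry of the support decides. They proved identifiability of a gated autoregression, \GNAVAR, on full-dimensional product supports under a separability assumption. From a collinear counterexample they concluded that full dimension is necessary, and they left the identifiability of interaction order open. Their sequel~\cite{kzc2} settles the order question for three Gaussian inputs with one correlated pair, where order survives until that pair becomes collinear. Neither paper treats curved low-dimensional supports, which are what nonlinear factor models produce.

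We find that on such supports the dimension $d$ has to be compared with the interaction order $k$, and that the number of inputs $N$ plays no part in the threshold. The central result is the inequality
\begin{equation}\label{eq:main}
\|H\|_{L^2(Q)}\le C\,\|H\|_{L^2(p)}
\end{equation}
for every sum $H$ of square-integrable functions of $k$ variables. Here $Q\subset\R^N$ is an open box with Lebesgue measure, while the data law $p$ may live on a manifold of dimension $k+1$. Applied to the difference between a fitted model and the true one, \eqref{eq:main} says that a model that predicts well has nearly the right interactions throughout $Q$.

The paper establishes four results.

\begin{itemize}
\item Inequality \eqref{eq:main} holds for almost every support with $d>k$ (Theorem~\ref{thm:main}), and this threshold is sharp (Corollary~\ref{cor:sharp}). The terms may share variables in any pattern.

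\item On every analytic support, local identifiability implies stable recovery (Theorem~\ref{thm:dich}). This yields a pre-fit criterion that is both necessary and sufficient (Corollary~\ref{cor:diag}).

\item Interactions can be estimated off the support at the classical minimax rate, and the stability constant stays bounded as noise around the support vanishes (Corollary~\ref{cor:rate}). For autoregressions on latent factors the threshold does not depend on the lag order (Corollary~\ref{cor:lags}).

\item The true mechanism need not be assumed to have low order. Generically, if models of order $k<d$ fit an analytic mechanism arbitrarily well, then that mechanism has order at most $k$ (Theorem~\ref{thm:order}).
\end{itemize}

For additive models, $k=1$, the ingredients are classical. The difficulty begins at $k=2$, where terms overlap and the inputs of two terms need not have a joint density. Section~\ref{sec:related} credits the tools we take from web geometry and harmonic analysis.

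\section{The Interaction Model}
\label{sec:model}

Write $[N]=\{1,\dots,N\}$. For $S\subseteq[N]$ let $x_S=(x_i)_{i\in S}$ and $\partial_S=\prod_{i\in S}\partial_i$. Smooth means $C^\infty$.

\begin{assumption}[Latent support]\label{ass:support}
The input is $X=\Phi(Z)$, where $U\subset\R^d$ is open, $\Phi:U\to\R^N$ is smooth, and $Z$ has a density on $U$ that is locally bounded away from zero. The law of $X$ is $p$.
\end{assumption}

This assumption is in force throughout. The analyst need not know $\Phi$ or observe $Z$.

\begin{definition}[Interaction class]
Let $\Delta$ be a nonempty family of subsets of $[N]$, closed under taking subsets, and let $k=\max_{S\in\Delta}|S|$. A \emph{$\Delta$-sum} is a function
\[
H(x)=\sum_{S\in\Delta}f_S(x_S)
\]
with Borel terms $f_S$. It is called smooth or analytic if its terms are. The class $\cA_\Delta$ consists of the $\Delta$-sums with $\E f_S(X_S)^2<\infty$ for all $S$.
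\end{definition}

Taking all sets of size at most $k$ gives the full order-$k$ model, in which nothing is known about which variables interact.

The terms of a $\Delta$-sum are not unique, since lower-order pieces can be moved between them. The functional ANOVA removes this freedom. Let $E_i$ average over $x_i$ against some probability density, and put
\[
H_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,H .
\]
For a $\Delta$-sum with integrable terms, $H_S=0$ when $S\notin\Delta$. Hence
\begin{equation}\label{eq:anova}
H=\sum_{S\in\Delta}H_S=\sum_{S\in\Delta}c_S\prod_{i\notin S}E_i\,H ,
\end{equation}
with integers $c_S$ that depend only on $\Delta$. For the uniform densities on the sides of a box $Q$ we write $H_S^Q$. These components are orthogonal in $L^2(Q)$, and $H_S^Q$ is the interaction among the variables in $S$ on $Q$.

\begin{definition}[Recoverable box]
A bounded open box $Q\subset\R^N$ is \emph{recoverable} if there is a $C<\infty$ such that \eqref{eq:main} holds for all $H\in\cA_\Delta$.
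\end{definition}

Two models in $\cA_\Delta$ that agree $p$-almost surely have the same components on every recoverable box.

\section{Why Low Dimension Is Not Collapse}
\label{sec:example}

A classical computation from web geometry~\cite{pereira} shows how curvature can replace missing dimensions. Let $\Phi(z)=(z_1,z_2,G(z))$, and suppose that we observe the additive signal
\[
u=f_1(z_1)+f_2(z_2)+f_3(G(z)).
\]
Denote derivatives of $u$ and $G$ by subscripts. With $\theta=G_{12}/(G_1G_2)$ we have $u_{12}/(G_1G_2)=f_3''(G)+\theta f_3'(G)$. The vector field $V=G_2\partial_1-G_1\partial_2$ annihilates functions of $G$, so
\[
V\Big(\frac{u_{12}}{G_1G_2}\Big)=(V\theta)\,f_3'(G).
\]
Wherever $V\theta\ne0$, the signal determines $f_3'$, and then $f_1'$ and $f_2'$.

For $G=z_1z_2$ on the positive quadrant, $V\theta=0$, and $\log x_3-\log x_1-\log x_2$ vanishes on the support. For $G=z_1^2+z_1z_2+z_2^2$,
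\[
V\theta=6(z_1^2-z_2^2)/(G_1G_2)^2 ,
\]
and all three effects are determined, although $x_3$ is a function of $x_1$ and $x_2$. Both supports are surfaces and neither lies in a plane. Dimension and covariance rank do not distinguish them.

Such a formula differentiates the signal, and for interactions we will use derivatives of high order. It therefore suggests a badly ill-posed problem. The main work below shows that no derivatives are lost.

\section{Identifiability Theory}
\label{sec:theory}

\subsection{Rigid and regular points}

\begin{definition}[Rigid and regular points]\label{def:rigid}
A point $z_0\in U$ is \emph{rigid} if each $\Phi_S$, $S\in\Delta$, is a submersion at $z_0$, and there are linear differential operators $L_1,\dots,L_N$ with smooth coefficients near $z_0$ such that
\begin{equation}\label{eq:rigid}
L_i(H\circ\Phi)=(\partial_iH)\circ\Phi
\end{equation}
for every smooth $\Delta$-sum $H$. It is \emph{regular} if, in addition, for all $R,T\in\Delta$, the smooth sections of $\ker d\Phi_R$ and of $\ker d\Phi_T$, with their iterated Lie brackets, span $\ker d\Phi_{R\cap T}$ at $z_0$.
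\end{definition}

Both conditions are open. Derivatives of $\Delta$-sums are $\Delta$-sums, so composing the $L_i$ gives operators $L_S$ with $L_S(H\circ\Phi)=(\partial_SH)\circ\Phi$. By a \emph{jet polynomial} we mean a polynomial in finitely many derivatives of $\Phi$ of positive order.

\begin{lemma}[Rigidity gives regularity]\label{lem:regular}
Regular points are dense among rigid points. Given a regular point of some map, there is a jet polynomial that is nonzero there and whose nonvanishing, for any map at any point, implies the submersion and bracket conditions.
\end{lemma}

\begin{proof}
Fix $R,T\in\Delta$. The span of the brackets lies in $\ker d\Phi_{R\cap T}$. Its dimension is lower semicontinuous, hence locally constant on a dense open set of rigid points. Suppose that it is a proper subspace at a point $z$ of this set. By the Frobenius theorem it has a first integral $u$ such that $du(z)$ does not vanish on $\ker d\Phi_{R\cap T}$. Locally $u=f\circ\Phi_R=g\circ\Phi_T$. Applying \eqref{eq:rigid} to $f(x_R)-g(x_T)$ gives $\partial_if(\Phi_R(z))=0$ for $i\in R\setminus T$. So $du(z)$ is a combination of the $d\Phi_i$ with $i\in R\cap T$, a contradiction. There are finitely many pairs $R,T$, and density follows.

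Where $\Phi_S$ is a submersion, $\ker d\Phi_S$ is spanned by the fields $u\mapsto\det\big(\partial(u,\Phi_S)/\partial z_J\big)$ with $|J|=|S|+1$. The coefficients of these fields and of their brackets are jet polynomials. Each submersion or bracket condition is therefore witnessed by a nonzero minor that is a jet polynomial. Take the product of these minors.
\end{proof}

Through Proposition~\ref{prop:local} we fix a regular point $z_0$. Points $z$ lie in a small neighborhood of $z_0$, and radii $\rho\le1$ are small. Constants depend only on $\Phi$, $\Delta$ and $z_0$, and may grow from one statement to the next. Let $B(z,\rho)$ be the ball in $\R^d$, and put
\[
Q(z,\rho)=\Phi(z)+(-\rho,\rho)^N,\quad \|H\|_{z,\rho}=\|H\|_{L^2(Q(z,\rho))}.
\]
For each $S\in\Delta$, complete $\Phi_S$ to a chart $\psi_S=(\Phi_S,\nu_S)$ near $z_0$. For $w$ supported near $z_0$, let $\pi_Sw$ be the density of the image of $w\,dz$ under $\Phi_S$. It is obtained by integrating out $\nu_S$, so $\pi_S$ is bounded in $L^2$ and in every $C^j$ norm.

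If two $\Delta$-sums with square-integrable terms agree almost everywhere on an open box, then their compositions with $\Phi$ agree almost everywhere on the part of its preimage near $z_0$. To see this, mollify both with a product kernel, and note that composition with a submersion is continuous on $L^2_{\rm loc}$. We may thus replace the terms of a $\Delta$-sum by its ANOVA components.

\subsection{Matching marginals on the support}

The first step moves a smooth weight from the box onto the support without changing any marginal that the model can see. For $\kappa$ on $\R^N$, write $\kappa_S=\int\kappa\,dx_{[N]\setminus S}$.

\begin{lemma}[Marginal matching]\label{lem:match}
There are constants $\Lambda,A,C$ such that for every $\kappa\in C_c^\infty(Q(z,\rho))$ there is a $w\in C_c^\infty(B(z,\Lambda\rho))$ with
\[
\pi_Sw=\kappa_S\ \ (S\in\Delta),\qquad \|w\|_{C^1}\le C\rho^{-A}\|\kappa\|_{C^A}.
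\]
\end{lemma}

\begin{proof}
We show, by downward induction on $S\subseteq[N]$, that there is a $w$ of this support and size with
\begin{equation}\label{eq:match}
\int(\partial_SH)\,\kappa=\int(H\circ\Phi)\,w
\end{equation}
for all smooth $\Delta$-sums $H$. The case $S=\varnothing$ is the lemma. If $S\notin\Delta$, then $\partial_SH=0$ and we take $w=0$.

Let $S\in\Delta$. Below, a bump is a fixed smooth probability density of compact support, rescaled to width $\rho$. Define $v$ by requiring that, in the chart $\psi_S$, the measure $v\,dz$ is the product of $\kappa_S$ and a bump at $\nu_S(z)$. Then $\pi_Sv=\kappa_S$, and $v$ is supported in $B(z,C\rho)$. Let $b_i$ be a bump at $\Phi_i(z)$, and set
\[
\tilde\kappa(x)=\sum_{T\in\Delta}c_T\,(\pi_Tv)(x_T)\prod_{i\notin T}b_i(x_i).
\]
By \eqref{eq:anova} with the densities $b_i$, every smooth $\Delta$-sum $G$ satisfies $\int G\tilde\kappa=\int(G\circ\Phi)v$. In particular $\tilde\kappa_S=\kappa_S$.

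List $[N]\setminus S$ as $i_1,\dots,i_l$. Put $\theta_0=\kappa-\tilde\kappa$ and $\theta_j=b_{i_j}\int\theta_{j-1}\,dx_{i_j}$. Then $\theta_l=0$. Each $\theta_{j-1}-\theta_j$ has integral zero in $x_{i_j}$, so it equals $-\partial_{i_j}\kappa^{(j)}$ for some $\kappa^{(j)}\in C_c^\infty(Q(z,C\rho))$. Taking $G=\partial_SH$ and integrating by parts gives
\[
\int(\partial_SH)\kappa=\int(H\circ\Phi)L_S^*v+\sum_{j=1}^l\int(\partial_{S\cup\{i_j\}}H)\,\kappa^{(j)} .
\]
The induction hypothesis applies to each term of the sum, which proves \eqref{eq:match}. The construction has boundedly many steps. Each enlarges supports by a fixed factor and costs a fixed number of derivatives and a fixed power of $1/\rho$.
\end{proof}

\subsection{Smoothing between overlapping terms}

The second step shows that a term which omits $x_i$ cannot imitate rapid oscillation in $x_i$ in another term. Let $\Pi_{i,\mu}$ be the Fourier projection onto $\{|\xi_i|>\mu\}$. The proof uses the iteration method of~\cite{cnsw}. We give it in full because we need uniformity in the shared variables and in the weight.

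\begin{lemma}[Smoothing]\label{lem:smooth}
There is an $\epsilon\in(0,1]$ such that for $R,T\in\Delta$, $i\in R\setminus T$, $\mu\ge1$, $f\in L^2(\R^T)$, and smooth $w$ supported in a fixed small neighborhood of $z_0$,
\[
\big\|\Pi_{i,\mu}\,\pi_R(w\cdot f\circ\Phi_T)\big\|_{2}\le C\mu^{-\epsilon}\|w\|_{C^1}\|f\|_2 .
\]
\end{lemma}

\begin{proof}
Let $I=R\cap T$, and assume $\|w\|_{C^1}\le1$.

\emph{Step 1: alternating paths.} The map $\gamma_S(z,t)=\psi_S^{-1}(\psi_S(z)+(0,t))$ moves $z$ within its fiber of $\Phi_S$. Let $S_1,S_2,\dots$ be the sequence $T,R,T,R,\dots$, and put $\Gamma_0=z$ and $\Gamma_j=\gamma_{S_j}(\Gamma_{j-1},t_j)$. All these maps preserve $\Phi_I$.

Set $z=z_0$ and pass to Taylor series at $t=0$. Let $\mathcal W_j$ be the column space of $\partial_t\Gamma_j$ over the fraction field of the ring of formal power series. It contains $V\circ\Gamma_j$ for every section $V$ of $\ker d\Phi_{S_j}$. In the chart $\psi_{S_{j+1}}$ the next step is a translation, so
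\[
\dim\mathcal W_{j+1}=\dim\big(\mathcal W_j+(\ker d\Phi_{S_{j+1}})\circ\Gamma_j\big).
\]
If the dimension does not increase at some $j\ge1$, then $\mathcal W_j$ contains $V\circ\Gamma_j$ for the sections $V$ of both kernels.

This property of $V$ is preserved by brackets. Indeed, it says that $V\circ\Gamma_j=\tilde V\Gamma_j$ for some derivation $\tilde V=\sum_l a_l\,\partial/\partial t_l$ of the fraction field, and the chain rule then gives $[V,V']\circ\Gamma_j=[\tilde V,\tilde V']\Gamma_j$. By regularity, the dimension therefore increases until it equals $d-|I|$.

Put $\Gamma=\Gamma_{2d}$. We have shown that some minor $\mathcal J(z,t)$ of $\partial_t(\nu_I\circ\Gamma)$ of size $d-|I|$ has a nonzero Taylor series in $t$ at $(z_0,0)$. So a directional $t$-derivative of $\mathcal J$, of some finite order, is bounded away from zero near $(z_0,0)$. Recall that $|g^{(l)}|\ge1$ on an interval, with $l\ge1$, implies $|\{|g|\le\delta\}|\le C_l\delta^{1/l}$~\cite{ccw}. Applying this along lines, we obtain an $\alpha>0$ such that, near $(z_0,0)$ and uniformly in $z$,
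\begin{equation}\label{eq:sublevel}
|\{t:|\mathcal J(z,t)|\le2\delta\}|\le C\delta^{\alpha}\qquad(0<\delta\le1).
\end{equation}

\emph{Step 2: iteration.} Let $\chi$ be a fixed cutoff with small support, equal to $1$ on the neighborhood that supports $w$. Define $J_Sf=\chi\cdot f\circ\Phi_S$ and $P_S=J_SJ_S^*$. The operator to be estimated is $\mathcal G=J_R^*wJ_T$, and
\[
(\mathcal G\mathcal G^*)^{d+1}=J_R^*\,W\,(wP_T\bar wJ_R),\quad W=(wP_T\bar wP_R)^d .
\]
Each $P_S$ integrates along $\gamma_S$ against a smooth weight. Hence
\[
Wu(z)=\int b(z,t)\,u(\Gamma(z,t))\,dt ,
\]
where $\|b\|_{C^1}\le C$ and $b$ is supported where \eqref{eq:sublevel} holds. The maps $\Gamma(\cdot,t)$ are diffeomorphisms with Jacobians bounded below. An operator of this form thus has norm at most $C\sup|b|$ on $L^1$ and on $L^2$.

Using a smooth cutoff in $\mathcal J/\delta$, split $W=W_0+W_1$, with $|\mathcal J|\le2\delta$ in the first part and $|\mathcal J|\ge\delta$ in the second. By \eqref{eq:sublevel}, $W_0$ has norm at most $C\delta^\alpha$ on $L^\infty$, and hence at most $C\delta^{\alpha/2}$ on $L^2$.

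Let $V$ be the coordinate field of $\Phi_i$ in the chart $\psi_R$. It annihilates $\Phi_I$. By Cramer's rule, $V$ acts on $u\circ\Gamma$ as $\mathcal J^{-1}$ times a smooth combination of $t$-derivatives. Integration by parts in $t$ gives $\|VW_1u\|_2\le C\delta^{-2}\|u\|_2$. Since $\partial_iJ_R^*u=\pi_R\operatorname{div}(\chi uV)$, it follows that
\[
\|\Pi_{i,\mu}J_R^*W\|\le C(\delta^{\alpha/2}+\mu^{-1}\delta^{-2}).
\]
With $\delta=\mu^{-1/4}$ the right side is at most $C\mu^{-\epsilon'}$ for some $\epsilon'>0$. For a unit vector $g=\Pi_{i,\mu}g$, the spectral theorem and Jensen's inequality give
\[
\|\mathcal G^*g\|^{2d+2}\le\langle(\mathcal G\mathcal G^*)^{d+1}g,g\rangle\le C\mu^{-\epsilon'} .
\]
The lemma follows by duality.
\end{proof}

\subsection{Local recovery}

We now combine the two lemmas, one region of frequency space at a time.

\begin{lemma}[Recovery up to a small remainder]\label{lem:remainder}
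There are constants $\Lambda,A,C$ such that for every $\Delta$-sum $H$ with locally square-integrable terms and every $\lambda\ge1/\rho$,
\[
\|H\|_{z,\rho}\le C\lambda^A\|H\circ\Phi\|_{L^2(B(z,\Lambda\rho))}+C\lambda^{-1}\|H\|_{z,\Lambda\rho}.
\]
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty(Q(z,2\rho))$ be a rescaled cutoff equal to $1$ on $Q(z,\rho)$, and let $F=\varphi H$. Choose $\Lambda\ge2$ so large that the weights supplied by Lemma~\ref{lem:match} for $Q(z,2\rho)$ are supported in $B(z,\Lambda\rho)\cap\Phi^{-1}(Q(z,\Lambda\rho))$. Write
\[
e_0=\|H\circ\Phi\|_{L^2(B(z,\Lambda\rho))},\qquad e_1=\|H\|_{z,\Lambda\rho}.
\]
Let $f_T$ be the ANOVA components of $H$ on $Q(z,\Lambda\rho)$, extended by zero to $\R^T$. Then $\|f_T\|_2\le C\rho^{-N/2}e_1$.

For $R\subseteq[N]$ and $1/\rho\le\ell\le\mu$, let $\Omega(R,\ell,\mu)$ be the set of frequencies with $|\xi_i|>\mu$ for $i\in R$ and $|\xi_i|\le\ell$ for $i\notin R$. We claim that, for a constant $a$,
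\begin{equation}\label{eq:region}
\|\hat F\|_{L^2(\Omega(R,\ell,\mu))}\le C\ell^{a}(e_0+\mu^{-\epsilon}e_1).
\end{equation}
Write $y=x_{[N]\setminus R}$, fix a frequency $\eta$ dual to $y$ with $|\eta|_\infty\le\ell$, and put $\kappa=\varphi\,e^{-\mathrm i\eta\cdot y}$. The partial Fourier transform of $F$ at $\eta$ is the following function of $x_R$:
\[
F_\eta=\sum_{T\in\Delta}\int f_T\,\kappa\,dy .
\]
If $T\not\supseteq R$, choose $i\in R\setminus T$. The derivative $\partial_i$ of the $T$-th term falls only on $\kappa$, so $\Pi_{i,\mu}$ of that term has norm at most $C\ell\mu^{-1}\|f_T\|_2$. When $R\notin\Delta$, this accounts for every term.

When $R\in\Delta$, let $w$ match the marginals of $\kappa$ as in Lemma~\ref{lem:match}. Then $\|w\|_{C^1}$ is at most a constant times a fixed power of $\ell$. For $T\supseteq R$, any product $g(x_R)f_T(x_T)$ is a function of $x_T$. Since $\pi_Tw=\kappa_T$, we get $\int f_T\kappa\,dy=\pi_R(w\cdot f_T\circ\Phi_T)$. The terms with $T\supseteq R$ therefore add up to
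\[
\pi_R(w\cdot H\circ\Phi)-\sum_{T\not\supseteq R}\pi_R(w\cdot f_T\circ\Phi_T).
\]
The first function has norm at most $C\|w\|_\infty e_0$, and Lemma~\ref{lem:smooth} applies to each of the others. Squaring and integrating over $\eta$ proves \eqref{eq:region}.

Now put $\ell_0=\lambda$ and $\ell_{j+1}=\ell_j^{(a+1)/\epsilon}$ for $0\le j\le N$. For any $\xi\in\R^N$, one of the $N+1$ disjoint intervals $(\ell_j,\ell_{j+1}]$ contains none of the $N$ numbers $|\xi_i|$. So the finitely many sets $\Omega(R,\ell_j,\ell_{j+1})$ cover $\R^N$. On each of them, \eqref{eq:region} is at most $C(\ell_N^ae_0+\lambda^{-1}e_1)$. Plancherel's theorem completes the proof.
\end{proof}

The remainder is measured on a larger box, so it cannot yet be absorbed. The next lemma controls a large box by small boxes placed along the support.

\begin{lemma}[Covering by faces]\label{lem:cover}
Let $Q_0\subseteq\dots\subseteq Q_{k+1}$ be boxes of diameter at most $a\rho$, and let $\mathcal E\subset\R^N$. Suppose that for all $j\le k$, $S\in\Delta$ and $x\in Q_j$ there is an $x'\in\mathcal E\cap Q_{j+1}$ with $x'_S=x_S$. Then every $\Delta$-sum $H$ satisfies
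\[
\|H\|_{L^2(Q_0)}\le C(a,N)\sup_{x'\in\mathcal E}\|H\|_{L^2(x'+(-\rho,\rho)^N)} .
\]
\end{lemma}

\begin{proof}
Call the supremum $\mathcal M$. Let $\delta_S^t$ be the product, over $i\in S$, of the finite differences of step $t_i$ in $x_i$. Put
\[
\omega_S(x)=\sup_{|t|_\infty\le\rho/2}\|\delta_S^tH\|_{L^2(x+(-\rho/2,\rho/2)^N)} .
\]
Then $\omega_S=0$ for $S\notin\Delta$, and $\omega_S\le2^{|S|}\mathcal M$ on $\mathcal E$. If $\tilde x$ differs from $x$ in one coordinate $i\notin S$, by at most $\rho/2$, then
\[
\omega_S(\tilde x)\le\omega_S(x)+\omega_{S\cup\{i\}}(x).
\]
Let $m_j$ be the supremum of $\omega_S(x)$ over $|S|=j$ and $x\in Q_j$, so that $m_{k+1}=0$. For $S\in\Delta$, we can reach $x\in Q_j$ from the corresponding $x'$ in at most $N(2a+1)$ such moves inside $Q_{j+1}$. Hence $m_j\le2^j\mathcal M+N(2a+1)m_{j+1}$, and $m_0\le C\mathcal M$. Finally, boundedly many cubes of side $\rho$ centered in $Q_0$ cover $Q_0$.
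\end{proof}

\begin{proposition}[Recovery at a regular point]\label{prop:local}
If $z_0$ is regular, there are $c,C,A>0$ such that, for all small $\tau$,
\begin{equation}\label{eq:local}
\|H\|_{L^2(Q(z_0,c\tau))}\le C\tau^{-A}\|H\circ\Phi\|_{L^2(B(z_0,\tau))}
\end{equation}
for every $\Delta$-sum whose terms satisfy $f_S\circ\Phi_S\in L^2(B(z_0,\tau))$. In particular, $\Phi(z_0)$ is the center of a recoverable box.
\end{proposition}

\begin{proof}
Let $B=B(z_0,\tau/2)$. Each $f_S$ is square-integrable on $\Phi_S(\bar B)$, because $\Phi_S$ is a submersion. Set $f_S=0$ elsewhere. This changes neither $H\circ\Phi$ on $B$ nor, if $c$ is small, $H$ on $Q(z_0,c\tau)$.

There is a $C_0\ge1$ such that, for small $t$ and $x\in Q(z,t)$, the point $z'=\psi_S^{-1}(x_S,\nu_S(z))$ satisfies $|z'-z|<C_0t$ and $\Phi(z')\in Q(z,C_0t)$. Take $\Lambda$ and $A$ from Lemma~\ref{lem:remainder}, and let $\Lambda'=C_0^{k+1}\Lambda$. Lemma~\ref{lem:cover} with $Q_j=Q(z,C_0^j\Lambda\rho)$ gives
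\begin{equation}\label{eq:cover}
\|H\|_{z,\Lambda\rho}\le C\sup_{|z'-z|<\Lambda'\rho}\|H\|_{z',\rho/2}.
\end{equation}
For $z\in B$ put $\rho(z)=\operatorname{dist}(z,\partial B)/(2\Lambda')$, and let
\[
\mathcal M=\sup_{z\in B}\rho(z)^A\|H\|_{z,\rho(z)} .
\]
This is finite, since $H$ is now locally square-integrable. If $|z'-z|<\Lambda'\rho(z)$, then $z'\in B$ and $\rho(z')\ge\rho(z)/2$. So for $\rho=\rho(z)$ the right side of \eqref{eq:cover} is at most $C\rho(z)^{-A}\mathcal M$. Apply Lemma~\ref{lem:remainder} with $\lambda=\theta/\rho(z)$, where $\theta\ge1$, and take the supremum over $z$:
\[
\mathcal M\le C\theta^A\|H\circ\Phi\|_{L^2(B)}+C\theta^{-1}\mathcal M .
\]
A large constant $\theta$ absorbs the last term, and evaluating at $z_0$ gives \eqref{eq:local}. Recoverability follows because the density of $Z$ is bounded below on $B(z_0,\tau)$.
\end{proof}

\subsection{Generic supports and the main theorem}

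It remains to show that regular points are the rule when $d>k$. For a smooth $\Delta$-sum, the chain rule reads
\begin{equation}\label{eq:jet}
\partial^\beta(H\circ\Phi)(z)=\sum_\alpha M_r(z)_{\beta\alpha}\,(\partial^\alpha H)(\Phi(z)).
\end{equation}
Here $1\le|\alpha|,|\beta|\le r$, the support of $\alpha$ belongs to $\Delta$, and the entries of the \emph{jet matrix} $M_r$ are jet polynomials. It has
\[
n_r=\binom{r+d}{d}-1\ \text{ rows},\quad n'_r=\sum_{\varnothing\ne S\in\Delta}\binom{r}{|S|}\ \text{ columns}.
\]
If $d>k$, then $n_r-n'_r\to\infty$, since $n_r$ grows like $r^d$ and $n'_r=O(r^k)$. We say that $z$ \emph{passes the jet test} of order $r$ if every vector in $\ker M_r(z)$ vanishes at the indices with $|\alpha|=1$.

\begin{lemma}[Counting]\label{lem:count}
Let $\mathcal F$ be a vector space of polynomials on $\R^N$ that vanish at $0$, with $\dim\mathcal F\le n_r$. Almost every polynomial map $\Psi:\R^d\to\R^N$ of degree at most $r$ with $\Psi(0)=0$ has the following property. If $F\in\mathcal F$ and $F(\Psi(\zeta))=O(|\zeta|^{r+1})$, then $\nabla F(0)=0$.
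\end{lemma}

\begin{proof}
The set $\{F\in\mathcal F:|\nabla F(0)|=1\}$ is empty or a manifold of dimension less than $n_r$. For $F$ in this set, send $(\Psi,F)$ to the degree-$r$ Taylor polynomial of $F\circ\Psi$, a point of $\R^{n_r}$. Choose $i$ with $\partial_iF(0)\ne0$. Varying $\Psi_i$ in the direction $u$ varies the image in the direction $(\partial_iF\circ\Psi)u$. The first factor is invertible as a power series, so the map is a submersion. Its zero set is thus a manifold of smaller dimension than the space of maps $\Psi$, and its projection to that space is null.
\end{proof}

We measure genericity by polynomial perturbations, as in~\cite{syc}. A statement holds for \emph{almost every support} if there is an $r_*=r_*(N,d)$ with the following property. For every smooth $\Phi_0:U\to\R^N$, the statement holds for $\Phi=\Phi_0+q$, for Lebesgue-almost every polynomial map $q$ of degree at most $r_*$.

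The support \emph{fills the faces} of an open box $Q$ if, for each $S\in\Delta$ and $x\in Q$, there is a $z\in\Phi^{-1}(Q)$ at which $\Phi_S$ is a submersion and $\Phi_S(z)=x_S$. Roughly, the $k$-dimensional scatter plots of the data in $Q$ have no holes.

\begin{theorem}[Recovery from $k+1$ dimensions]\label{thm:main}
Let $d>k$, with $N$ and $\Delta$ otherwise arbitrary. For almost every support:
\begin{enumerate}
\item almost every $z_0\in U$ is regular, so \eqref{eq:local} holds there and $\Phi(z_0)$ is the center of a recoverable box;
\item if the support fills the faces of $Q$, then every open box with compact closure in $Q$ is recoverable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Choose $r$ with $n'_r\le n_r$. Apply Lemma~\ref{lem:count} to the polynomial $\Delta$-sums of degree at most $r$ without constant term. Almost every jet passes the jet test. Equivalently, the unit rows indexed by $|\alpha|=1$ lie in the row space of $M_r$ for almost every jet, and hence over the field of rational functions of the jet. Let $D_0$ be a minor of $M_r$ of largest size that is not identically zero. By Cramer's rule, $D_0$ times each of these unit rows is a combination of rows of $M_r$ with jet-polynomial coefficients. By \eqref{eq:jet}, operators satisfying \eqref{eq:rigid} exist wherever $D_0\ne0$. (If $\{i\}\notin\Delta$, take $L_i=0$.)

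Some polynomial map has $D_0\ne0$ and all $\Phi_S$ submersive at the origin. Lemma~\ref{lem:regular}, applied to that map, supplies a nonzero jet polynomial $D_1$ for the remaining conditions. So $D=D_0D_1$ is a nonzero jet polynomial, and for any map, a point with $D\ne0$ is regular.

Suppose that $D$ involves derivatives up to order $r'$, and take $r_*\ge(k+1)(r'+1)$. By Hermite interpolation, the linear map from $q$ to its $r'$-jets at any $k+1$ or fewer distinct points is onto. In particular, for each $z$ we have $D\ne0$ at $z$ for almost every $q$. Fubini's theorem and Proposition~\ref{prop:local} give claim (1).

\emph{Step 2.} We show that, for almost every $q$, regular points are dense in every fiber of every $\Phi_S$ near its points of submersion. Let $s=|S|<d$. Fix $d-s$ of the coordinates of $\R^d$, and fix $s+1$ distinct rational values for this block of coordinates. The tuples $(\zeta_0,\dots,\zeta_s)\in U^{s+1}$ that take these values form a manifold of dimension $s(s+1)$. The map from $(q,\zeta_0,\dots,\zeta_s)$ to the jets of $\Phi$ at these points is a submersion. In the space of such jets, the conditions
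\[
\Phi_S(\zeta_0)=\dots=\Phi_S(\zeta_s),\qquad D=0\text{ at each }\zeta_l ,
\]
define an algebraic set of codimension at least $s^2+s+1$, because $D$ does not involve the values of $\Phi$. This codimension exceeds $s(s+1)$. The preimage is therefore a finite union of manifolds of smaller dimension than the space of polynomials $q$, and projects to a null set. Discard these null sets for all the countably many choices.

Near a point of submersion, a fiber of $\Phi_S$ is a graph over some $d-s$ coordinates. Every open piece of it contains a tuple of the above kind, and hence a point with $D\ne0$.

\emph{Step 3.} Suppose that the support fills the faces of $Q$. By Step~2, the points $z$ in that definition can be taken regular. Let $Q_0\subset Q$ be a compact box. Submersions are open maps, so there is a compact set $\mathcal Z_0\subset\Phi^{-1}(Q)$ of regular points such that, for each $S\in\Delta$, $\Phi_S(\mathcal Z_0)$ contains the projection of $Q_0$ to $\R^S$. Let $Q_1\subset Q$ be a compact box containing $Q_0\cup\Phi(\mathcal Z_0)$, and repeat until $Q_{k+1}$ is defined.

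The compact set $\mathcal E=\Phi(\mathcal Z_0\cup\dots\cup\mathcal Z_k)$ is covered by finitely many recoverable boxes. For small $\rho$, each cube $x'+(-\rho,\rho)^N$ with $x'\in\mathcal E$ lies in one of them. Lemma~\ref{lem:cover} gives claim (2).
\end{proof}

\noindent\emph{Practical reading.} On a generic support, additive effects need two latent dimensions, pairwise interactions need three, and three-way interactions need four. Shared modulators, and sources that also act as modulators, cost no extra dimension.

\begin{corollary}[The threshold is sharp]\label{cor:sharp}
Let $d<N$, and let $\Delta$ contain all singletons. Then \eqref{eq:local} holds at almost every point of almost every support if and only if $d>k$. If $d\le k$, it fails on a dense open subset of $U$ for every $\Phi$. If moreover some $\Phi_S$ with $S\in\Delta$ and $|S|=d$ is a diffeomorphism onto its image, then no box is recoverable.
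\end{corollary}

\begin{proof}
Only $d\le k$ remains. Choose $S\in\Delta$ with $|S|=d$, and $j\notin S$. The rank of $d\Phi_S$ is locally constant on a dense open set. Where it is less than $d$, the constant rank theorem gives a function of $x_S$ with nonzero gradient that vanishes on the local image of $\Phi$. Where it equals $d$, locally $\Phi_j=\phi\circ\Phi_S$, and $x_j-\phi(x_S)$ does the same. Either function violates \eqref{eq:local}. In the last case $\phi$ is defined on all of $\Phi_S(U)$; extend it by zero. Then $\arctan x_j-\arctan\phi(x_S)$ lies in $\cA_\Delta$ and vanishes $p$-almost surely, but has positive norm on every box.
\end{proof}

\section{An Exact Pre-Fit Diagnostic}
\label{sec:diagnostic}

A particular support may be exceptional, as $x_3=x_1x_2$ is. For analytic supports we can say exactly which ones are. We use the following classical fact.

\begin{proposition}[Riquier--Janet, linear case]\label{prop:rj}
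Let $U$ be connected, and let $\mathcal K$ be the fraction field of the real-analytic functions on $U$. Let $\mathcal P_1,\dots,\mathcal P_l,\mathcal B$ be scalar-valued linear differential operators over $\mathcal K$ acting on a finite tuple $u$ of functions. Then either $\mathcal B=\sum_j\mathcal L_j\mathcal P_j$ for some differential operators $\mathcal L_j$ over $\mathcal K$, or at almost every $z\in U$ there is an analytic germ $u$ with all $\mathcal P_ju=0$ and $\mathcal Bu(z)\ne0$.
\end{proposition}

This is Riquier's existence theorem~\cite[Ch.~VIII]{ritt}, applied after completing the system to a passive orthonomic one. If $\mathcal B$ does not reduce to zero, it reduces to a nonzero combination of parametric derivatives. Finitely many of these can be prescribed freely at any point where the coefficients are analytic.

\begin{theorem}[Identifiability implies stability]\label{thm:dich}
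Let $U$ be connected and $\Phi$ real-analytic. Exactly one of the following holds.
\begin{enumerate}
\item \emph{Stable recovery.} Almost every point is regular and satisfies \eqref{eq:local}. For some $r$, almost every point passes the jet test of order $r$.
\item \emph{Exact ambiguity.} For almost every $z$ there is an analytic $\Delta$-sum $H$ near $\Phi(z)$ with $\nabla H(\Phi(z))\ne0$ and $H\circ\Phi=0$ near $z$. Almost every point fails the jet test of every order.
\end{enumerate}
\end{theorem}

\begin{proof}
A function $H$ as in (2) violates \eqref{eq:local}, so the cases are exclusive. The statements about the jet test follow from \eqref{eq:jet}, using the operators $L_i$ constructed below in case (1) and the derivatives of $H$ in case (2).

If some $\Phi_S$, $S\in\Delta$, is nowhere a submersion, the analytic constant rank theorem gives (2) at every point where its rank is maximal. Otherwise, choose coordinates $\nu_S$ with $\det d(\Phi_S,\nu_S)\not\equiv0$. The coordinate fields of these charts have coefficients in $\mathcal K$. For $u=(u_S)_{S\in\Delta}$, consider the system
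\[
\partial u_S/\partial\nu_S=0\quad(S\in\Delta),\qquad \sum_{S\in\Delta}u_S=0 ,
\]
and the operators $\mathcal B_iu=\sum_{S\ni i}\partial u_S/\partial\Phi_i$. Each derivative of $u_S$ is taken in the chart of $S$. The first equations say that locally $u_S=f_S\circ\Phi_S$. In that case $\mathcal B_iu=(\partial_iH)\circ\Phi$, where $H=\sum_Sf_S$.

Apply Proposition~\ref{prop:rj} to each $\mathcal B_i$. If its second alternative occurs for some $i$, we obtain (2). If not, the operator that multiplies $\sum_Su_S$ in the expression for $\mathcal B_i$ satisfies \eqref{eq:rigid}. Almost every point is then rigid. The jet polynomial of Lemma~\ref{lem:regular}, evaluated on $\Phi$, is a nonzero analytic function, so almost every point is regular. Proposition~\ref{prop:local} gives (1).
\end{proof}

So no analytic support is identifiable but ill-posed at its typical points. The two cases can be told apart without knowing $\Phi$. Let $Q\subseteq W$ be concentric cubes. Let $\mathbf b_\ell$ be the vector of tensor Legendre polynomials, orthonormal in $L^2(Q)$, that have total degree at most $\ell$ and whose set of variables belongs to $\Delta$. Define
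\[
\lambda_\ell=\lambda_{\min}\Big(\E\big[\mathbf b_\ell(X)\mathbf b_\ell(X)^{\top}\mathbf 1_{X\in W}\big]\Big).
\]

\begin{corollary}[Eigenvalue criterion]\label{cor:diag}
Let $U$ be connected and $\Phi$ an analytic embedding. For almost every $z$, every small $W$ centered at $\Phi(z)$, and every sufficiently small $Q$, we have $\inf_\ell\lambda_\ell>0$ under stable recovery and $\lambda_\ell=O(4^{-\ell})$ under exact ambiguity.
\end{corollary}

\begin{proof}
The number $\lambda_\ell$ is the minimum of $\E[H(X)^2\mathbf 1_{X\in W}]/\|H\|^2_{L^2(Q)}$ over nonzero polynomial $\Delta$-sums of degree at most $\ell$. Under stable recovery, use \eqref{eq:local} with $\Phi(B(z,\tau))\subset W$. Under exact ambiguity, take $H$ from Theorem~\ref{thm:dich}. Since $\Phi$ is an embedding, $H$ vanishes on $\Phi(U)\cap W$ for small $W$. Its Taylor polynomials $H_\ell$ are $\Delta$-sums, and $\sup_W|H-H_\ell|=O(2^{-\ell})$ for small $W$. Meanwhile $\|H_\ell\|_{L^2(Q)}\to\|H\|_{L^2(Q)}>0$.
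\end{proof}

\noindent\emph{Practical reading.} The effective rank of~\cite{kzc1} summarizes the linear features of the inputs. What decides local recoverability is whether the smallest eigenvalue levels off or decays geometrically as features of higher degree, but the same interaction order, are added.

\section{Consequences for Estimation}
\label{sec:estimation}

\subsection{Rates and noise}

\begin{corollary}[Prediction implies recovery]\label{cor:rate}
Let $k\ge1$, and let $Q$ be recoverable with constant $C$.
\begin{enumerate}
\item For all $h,\hat h\in\cA_\Delta$,
\[
\sum_{S\in\Delta}\|\hat h_S^Q-h_S^Q\|^2_{L^2(Q)}\le C^2\|\hat h-h\|^2_{L^2(p)} .
\]
\item Let $X$ be bounded, and observe $m$ independent copies of $(X,h(X)+\varepsilon)$, with $\varepsilon$ standard normal and independent of $X$. Over $\Delta$-sums whose terms lie in the unit ball of the H\"older class $C^s$, the minimax squared $L^2(Q)$ risk has order $m^{-2s/(2s+k)}$.
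\item Let $\xi$ be any random vector independent of $Z$, and let $Q'$ be an open box with closure in $Q$. For all small $\sigma\ge0$, $Q'$ is recoverable with constant $2C$ for the input $X+\sigma\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Claim (1) is \eqref{eq:main} together with orthogonality.

For (2), on a bounded box containing the support, the class has a sup-norm $\delta$-net of logarithmic size $O(\delta^{-k/s})$~\cite{kt}. Least squares over this net has squared $L^2(p)$ risk $O(\delta^2+\delta^{-k/s}/m)$, whatever the design~\cite[Lemma~4]{sh}. Take $\delta=m^{-s/(2s+k)}$ and apply (1). For the lower bound, fix $S\in\Delta$ with $|S|=k$, and place disjoint bumps of width $b$ and height $cb^s$ in the projection of $Q$ to $\R^S$. The Varshamov--Gilbert lemma gives $\exp(c'b^{-k})$ sums of these bumps at mutual $L^2(Q)$ distance at least $c'b^s$. Their Kullback--Leibler divergences are $O(mb^{2s})$. Fano's inequality, with $b$ a small multiple of $m^{-1/(2s+k)}$, gives the bound~\cite[Ch.~2]{tsybakov}.

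For (3), condition on $\xi$ and apply \eqref{eq:main} to the $\Delta$-sum $H(\cdot+\sigma\xi)$. For small $\sigma$, we have $Q'\subset Q+\sigma\xi$ with probability at least $1/4$.
\end{proof}

Claim (1) holds for any fitted model in the class, however it was trained and however the sample is serially dependent. The rate in (2) is the one Stone~\cite{stone} obtained for a density bounded below on a full cube. Claim (3) shows that recovery near a curved support does not rely on the noise around it.

\subsection{Autoregression on latent factors}

Let $n$ source series satisfy $x_t=\Phi(z_t)\in\R^n$. Suppose that $(z_{t-1},\dots,z_{t-K})$ has a density on $U^K$ that is locally bounded away from zero. Let $x_j^{(K)}\in\R^K$ be the lag block of series $j$, and let $\Delta$ be a family of sets of series.

\begin{corollary}[Lag blocks]\label{cor:lags}
If $d>k$, then for almost every support, almost every lag vector is the center of a box in $\R^{nK}$ that is recoverable for the class of sums $\sum_{S\in\Delta}f_S\big((x_j^{(K)})_{j\in S}\big)$ with square-integrable terms.
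\end{corollary}

\begin{proof}
Almost surely all $K$ lagged states are regular. Each term is then square-integrable for Lebesgue measure near the corresponding point of $\R^{|S|K}$. With all lags but one held fixed, the model is a $\Delta$-sum in the remaining lag. Apply \eqref{eq:local} in that lag, square, and integrate over the others. Doing this for each lag in turn replaces $K$ balls in $\R^d$ by $K$ boxes in $\R^n$.
\end{proof}

A \GNAVAR{} model with at most $a$ modulators per edge has $k\le a+1$. So $a+2$ generic factors determine its conditional mean on a full product box, whichever variables the modulators are. Any remaining ambiguity in splitting that mean into bases and gates would also be present with independent inputs on the box. For the additive model of~\cite{navar}, two factors suffice.

\section{Identifiability of Interaction Order}
\label{sec:order}

So far the true mechanism was assumed to lie in the fitted class. A concern raised in~\cite{kzc1} is that a mechanism of higher order may be fitted well by a model of lower order. For orders below $d$, an exact fit of this kind requires a coincidence between the mechanism and the support.

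For a smooth $h$ on $\R^N$, let $\ord(h)$ be the largest $|S|$ with $\partial_Sh\not\equiv0$, taken to be $0$ for constants. Following~\cite{kzc2}, let $\ord_p(h)$ be the least $k$ such that $h$ lies in the $L^2(p)$ closure of the full order-$k$ class.

\begin{theorem}[A low-order fit is genuine]\label{thm:order}
Fix a smooth $h:\R^N\to\R$, and let $d>k$. For almost every support, if $h$ lies in the $L^2(p)$ closure of $\cA_\Delta$, then $\partial_Sh=0$ on $\Phi(U)$ for every $S\notin\Delta$. If $h$ is real-analytic, then for almost every support, provided that it is bounded,
\[
\min\{\ord_p(h),d\}=\min\{\ord(h),d\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\mathcal F$ be the span of the smooth $\Delta$-sums and the $2^N$ functions $\partial_Sh$. At any point, the degree-$r$ Taylor polynomials of its members, without constant terms, form a space of dimension at most $n'_r+2^N$. Choose $r$ so that this is at most $n_r$, and take $r_*\ge r$. By Lemma~\ref{lem:count} and Fubini's theorem, for almost every $q$, almost every $z$ has this property: if $F\in\mathcal F$ and $F\circ\Phi=0$ near $z$, then $\nabla F(\Phi(z))=0$. (The exceptional set of jets is a projection of a closed set, hence measurable.) Fix such a $q$ for which Theorem~\ref{thm:main} also holds.

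\emph{Step 2.} Suppose that $H^{(j)}\to h$ in $L^2(p)$, with $H^{(j)}\in\cA_\Delta$. Let $z_0$ be regular. On a recoverable box around $\Phi(z_0)$, the ANOVA components of $H^{(j)}$ form Cauchy sequences. Hence $h\circ\Phi=H\circ\Phi$ near $z_0$, for a $\Delta$-sum $H=\sum_Sf_S$ with square-integrable terms.

We claim that the terms can be taken smooth near $\Phi(z_0)$. Let $S$ be maximal in $\Delta$. By mollification, $(\partial_Sf_S)\circ\Phi_S=L_S(H\circ\Phi)$ as distributions. The right side is smooth, so $\partial_Sf_S$ is smooth. Choose a smooth $g(x_S)$ with $\partial_Sg=\partial_Sf_S$ on a small box. The top ANOVA component of $f_S-g$ vanishes there. So $H-g$ is a $(\Delta\setminus\{S\})$-sum, and its composition with $\Phi$ is smooth. Repeating this with the smaller family proves the claim.

\emph{Step 3.} Now $F=h-H$ agrees near $\Phi(z_0)$ with a member of $\mathcal F$, and so does each $\partial_SF$. By Step~1 and continuity, if $(\partial_SF)\circ\Phi$ vanishes near $z_0$, then so does $(\partial_{S\cup\{i\}}F)\circ\Phi$. By induction all of them vanish. For $S\notin\Delta$ we have $\partial_SF=\partial_Sh$. Regular points are dense, so the first assertion follows.

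\emph{Step 4.} Let $h$ be analytic. If $\partial_Sh\not\equiv0$, its zero set is null, so for almost every $q$ it does not vanish identically on $\Phi(U)$. Apply the first assertion to the full class of each order $k<d$. It shows that $\ord_p(h)\le k$ implies $\ord(h)\le k$. Conversely, the ANOVA components of $h$ of order above $\ord(h)$ vanish, and the others are bounded on the support. Hence $\ord_p(h)\le\ord(h)$.
\end{proof}

The cap at $d$ cannot be removed. If the support is a graph over $d$ of the coordinates, every function on it has observed order at most $d$.

\section{Related Work}
\label{sec:related}

Stable functional ANOVA under dependence goes back to Stone~\cite{stone} and Huang~\cite{huang}, and was developed in~\cite{hooker,chastaing,ferrere}. These results require a joint density with a lower bound of some form. Il Idrissi et al.~\cite{idrissi} replace the density by conditions on $\sigma$-algebras and angles, which exclude any input being a function of the others. Kuskova et al.~\cite{kzc2} go beyond both conditions in a Gaussian setting. Inequalities of the form \eqref{eq:main} are studied by Dong and Ma~\cite{dong} for additive classes under Gaussian or discrete designs. \v{S}ola et al.~\cite{sola} extrapolate ridge interactions from the coordinate axes by exploiting a special noise structure. For additive models, stability in the absence of concurvity is a classical consequence of compactness of the pairwise conditional expectations~\cite{breiman,buja}. That argument stops at $k=1$, because the conditional expectation between two terms that share a continuous variable is not compact.

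Several of our tools are borrowed. The exact ambiguities of Theorem~\ref{thm:dich} correspond to abelian relations of webs, and their detection by jet ranks is standard in that field~\cite{pereira,cavalier,lehmann}. Comparing $r^d$ with $r^k$ Taylor coefficients is an argument of Hilbert and Ostrowski~\cite{ostrowski}. The operators in \eqref{eq:rigid} are dual in spirit to Gromov's differential inverses of generic underdetermined systems~\cite{gromov}. Lemma~\ref{lem:smooth} is a variant of the smoothing theorem for Radon transforms of finite type~\cite{cnsw,seeger}, and the weighted supremum in Proposition~\ref{prop:local} is a standard device of elliptic regularity. To our knowledge, the lossless inequality for overlapping terms on supports of dimension $k+1$ is new, as are its equivalence with local identifiability and the resulting statements about rates and order.

\section{Discussion: Scope of the Results}
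\label{sec:discussion}

The threshold does not depend on $N$, but the constants do. They also depend on how far the support is from an exceptional one, and we give no useful numerical bound for them. They may be very large when there are many inputs or little curvature. The eigenvalue criterion is a population statement. We have not analyzed its sample version, and we report no experiments.

Genericity is a substantive assumption. Linear factor models with $d<N$ are always exceptional, in agreement with the collinear examples of~\cite{kzc1,kzc2}. Accounting identities, conservation laws and noiseless feedback equations can also impose low-order relations. For such supports the relevant result is Theorem~\ref{thm:dich}. Its ambiguity is local, and distant parts of a folded support may still resolve it. Fractal supports are not covered.

\section{Conclusion}
\label{sec:conclusion}

Interactions of order $k$ need $k+1$ dimensions of data. From that dimension on, a generic curved support determines them on full-dimensional boxes, stably and at the usual nonparametric rate, and it reveals whether an analytic mechanism has order at most $k$. Below it, local recovery fails on every lower-dimensional support. For a given analytic support, identifiability and stable recovery coincide at almost every point, and the input distribution alone determines whether they hold.

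\end{document}
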